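\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[left=3cm,top=2.5cm,bottom=2cm,right=3cm]{geometry}
\allowdisplaybreaks

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Ec{{\mathcal E}}
\def\Fc{{\mathcal F}}
\def\Nc{{\mathcal N}}
\def\Sc{{\mathcal S}}
\def\Vc{{\mathcal V}}
\def\Zc{{\mathcal Z}}
\def\fP{\mathbf{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Multi-asset Kyle model with imperfect information]
{Markovian and linear equilibria of the multi-asset Kyle model with imperfect information and risk aversion}
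\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a continuous-time Kyle model with any number of assets, in which the informed trader has exponential utility and bears a Gaussian residual risk. Her signal and endowment may have any joint law. We prove that an inconspicuous equilibrium with a monotone Markovian pricing rule, or with a $C^1$ linear one, exists if and only if her initial marginal valuation is Gaussian and a matrix inequality holds. The pricing rule is then unique in these classes. The inequality always holds for one asset, the case solved by Chhaibi, Ekren and Noh. With two or more assets it holds under an explicit signal-to-noise bound, and it fails on a nonempty open set of covariances.
\end{abstract}

\maketitle

\hrule
\tableofcontents
\hrule

\section{Introduction}

In Kyle's model \cite{kyle}, an informed trader hides her orders among those of noise traders, and a market maker sets prices from the aggregate order flow. Back \cite{back} solved the continuous-time model for non-Gaussian asset values. An informed trader with exponential utility was considered in \cite{hs94,baruch,cho}. Cho \cite{cho} found that, when the price pressure is deterministic, risk aversion is compatible only with Gaussian values. Bose and Ekren \cite{be23,be24} lifted this restriction by means of a new state variable. For small risk aversion, they obtain equilibria in any dimension when the value is strongly log-concave. In these works the informed trader knows the liquidation value exactly.

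Chhaibi, Ekren and Noh \cite{cen} allowed her information to be imperfect, so that her terminal position is risky. They price the asset by the expectation of her terminal marginal valuation, as in \cite{bal,cenv}. Their main result \cite[Theorem 3.4]{cen} constructs an inconspicuous equilibrium for one asset, when the signal, the endowment and the residual risk are independent and Gaussian. More recent papers treat multidimensional stochastic liquidity \cite{env}, mean--variance preferences \cite{dlw} and the choice of the signal \cite{vx}. We know of no extension of \cite[Theorem 3.4]{cen} to several assets or to non-Gaussian signals.

The difficulty in both directions is that the target of the informed trader depends on noise trades that have not yet occurred. The belief of the market maker must therefore be recovered from a terminal law by removing a Gaussian convolution, and the result need not be a probability measure. This ill-posedness was pointed out, for a risk-neutral trader with a nonlinear payoff, by Chhaibi, Ekren, Noh and Vy \cite{cenv}, who also give a counterexample to their method.

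In this paper, we determine exactly when an equilibrium of the type found in \cite{cen} exists. We allow $n$ assets and an arbitrary joint law of the signal $\Xi$ and the endowment $\beta$. The residual risk remains Gaussian, with covariance $\Ec>0$, and the risk aversion is $\gamma>0$. Let $M_0=\Xi-\gamma\Ec\beta$ be the initial marginal valuation.
\begin{enumerate}
\item If $M_0$ is Gaussian, with a possibly singular covariance $C$, and if a matrix inequality \eqref{eq:star} holds, then an inconspicuous equilibrium exists (Theorem \ref{thm:main}). It is explicit in terms of the minimizer of a strictly convex function of one matrix.
\item Conversely, suppose that an inconspicuous equilibrium exists whose pricing rule is Markovian or linear in the sense of Definition \ref{def:classes}. Then $M_0$ is Gaussian, \eqref{eq:star} holds, and the pricing rule is the one in (1) (Theorem \ref{thm:converse}).
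\item The inequality \eqref{eq:star} holds if $n=1$, and in every dimension if $\tr(\Ec^{-1}C)<4$. For each $n\geq2$ it fails on a nonempty open set of parameters (Theorem \ref{thm:criterion}).
\end{enumerate}
Thus, within these classes of pricing rules, the Gaussian assumption of \cite{cen} on the private information is necessary, and it is sufficient only for one asset. Both facts contrast with the case of perfect information in \cite{be24}. We make no claim about other path-dependent pricing rules.

Our verification argument uses the change of measure and the pointwise optimality criterion of \cite[Proposition 4.1]{cen}. The Riccati equation for the price impact is that of \cite{baruch,cho} and \cite[Section 5.2]{be24}. To prove that $M_0$ is Gaussian, we compare two classical facts about the heat kernel: the lower bound on the Hessian of the logarithm of a Gaussian convolution \cite{ham}, and the small-time asymptotics \cite{var}. Restrictions of a similar nature appear in risk-neutral models with a dynamic signal, on its variance in \cite{bp} and on its form in \cite{ccd}.

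Section \ref{s.model} describes the model and Section \ref{s.main} states the results. Section \ref{s.markov} shows that a Markovian equilibrium rule must be linear, and Section \ref{s.linear} analyzes linear rules. Section \ref{s.proofs} contains the remaining proofs.

\subsection{Notations}
Symmetric matrices are ordered as quadratic forms. We write $\|A\|$ for the operator norm, $A^+$ for the pseudo-inverse, and a dot for a time derivative. For $\R^n$-valued continuous semimartingales, $\langle X,Y\rangle$ is the matrix of covariations, $\langle X\rangle=\langle X,X\rangle$ and $\|X\|_\infty=\sup_{t\leq T}|X_t|$. Gaussian laws may be degenerate. The letter $c$ denotes a positive constant that may change from line to line.

\section{Model}\label{s.model}

Fix $T>0$ and $n\geq1$. Let $\Fc=(\Fc_t)_{t\in[0,T]}$ be a filtration satisfying the usual conditions, and let $B$ be an $n$-dimensional $\Fc$-Brownian motion. The signal $\Xi$ and the endowment $\beta$ of the informed trader are $\Fc_0$-measurable vectors in $\R^n$, with any joint law. Her information is $\Fc$. It may be generated by $(B,\Xi,\beta)$ as in \cite{cen}, or it may be larger, which allows her to randomize.

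The assets pay $V_f=\Xi-G$ at time $T$, where $G\sim\Nc(0,\Ec)$ is independent of $\Fc_T$ and $\Ec>0$. The noise traders hold $Z=\sigma B$, with $\sigma$ an invertible matrix. The informed trader has bought $X_t$ by time $t$. The market maker sees $Y=X+Z$, whose augmented filtration is $\Fc^Y$, and quotes the price $P$.

Multiplying all quantities by $\sigma^{-1}$, and all prices and values by $\sigma^\top$, leaves wealth unchanged. \emph{We therefore take $\sigma=I$ from now on.} The absolute risk aversion is $\gamma>0$, and we set
$$A:=\gamma\Ec,\qquad \Sc(x):=\Xi\cdot x-\tfrac12x^\top Ax,\qquad M_t:=\Xi-A(X_t+\beta).$$
Thus $\Sc(x)$ is the certainty equivalent of the position $x$, and $M_t=\nabla\Sc(X_t+\beta)$ is the marginal valuation of the informed trader.

\subsection{Statement of the problem}
As in \cite[Definition 2.1]{cen}, a \emph{pricing rule} is a non-anticipative map $\fP$ that sends a continuous semimartingale $Y$ with $Y_0=0$ to a continuous semimartingale $P=\fP(Y)$ adapted to $\Fc^Y$. We write
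$$\Zc_t(b):=\exp\Big(\int_0^tb_s\cdot dZ_s-\frac12\int_0^t|b_s|^2ds\Big).$$

\begin{definition}\label{def:adm}
Given $\fP$, a continuous $\Fc$-semimartingale $X$ with $X_0=0$ is \emph{admissible} if $\Zc(-\gamma P)$ is a martingale, where $P=\fP(X+Z)$.
\end{definition}

In \cite{cen}, Novikov's condition is imposed on this exponential, so our class of strategies contains theirs. The terminal wealth is $(X_T+\beta)\cdot V_f-\int_0^TP\cdot dX-\tr\langle X,P\rangle_T$. After integrating out $G$, its expected exponential utility equals
\begin{equation}\label{eq:W}
-\E\big[e^{-\gamma W}\,\big|\,\Fc_0\big],\qquad W:=\Sc(X_T+\beta)-\int_0^TP_t\cdot dX_t-\tr\langle X,P\rangle_T .
\end{equation}

\begin{definition}
A pricing rule $\fP$ and an admissible strategy $X$ form an \emph{equilibrium} if
\begin{enumerate}
\item $X$ maximizes \eqref{eq:W} almost surely among the admissible strategies;
\item $P_t=\E[M_T\,|\,\Fc_t^Y]$ for all $t\in[0,T]$.
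\end{enumerate}
The equilibrium is \emph{inconspicuous} if $Y$ is a standard Brownian motion in its own filtration.
\end{definition}

\begin{rmk}
Conditions (1) and (2) are those of \cite[Definition 2.3]{cen}. Alone, they are easy to satisfy. For any constant price $p$, the strategy $X_t=\frac tTA^{-1}(M_0-p)$ maximizes $W$ pointwise and gives $M_T=p$. The substance of the existence problem is therefore inconspicuousness. By L\'evy's theorem, it follows from the property stated in \cite{cen}, namely $dX_t=\theta_tdt$ with $\E[\theta_t|\Fc^Y_t]=0$, when $\E\int_0^T|\theta_t|dt<\infty$.
\end{rmk}

\begin{definition}\label{def:classes}
A pricing rule is \emph{Markovian} if there is a function $u\in C^{1,2}([0,T]\times\R^n)$, convex in space and solving
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\tr\nabla^2u+\tfrac\gamma2|\nabla u|^2=0,
\end{equation}
such that, for every $Y$, the price $P=\fP(Y)$ satisfies
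\begin{equation}\label{eq:chi}
P_t=\nabla u(t,\chi_t),\qquad \chi_t=Y_t+\gamma\int_0^tP_sds .
\end{equation}
A pricing rule is \emph{linear} if $\fP_t(Y)=p+\int_0^tK_sdY_s$ for some $p\in\R^n$ and some deterministic $K\in C^1([0,T];\R^{n\times n})$.
\end{definition}

The form \eqref{eq:pde}--\eqref{eq:chi} is the one derived for Markovian equilibria in \cite[Section 4]{cen}, and it also underlies \cite{be23,be24}. Convexity says that the price is monotone in the state. We impose no growth condition on $u$, and no symmetry or sign condition on $K$.

\section{Main result}\label{s.main}

\subsection{Construction of an equilibrium}
The construction rests on two lemmas, proved in Sections \ref{p.L} and \ref{p.tangency}.

\begin{lemma}\label{lem:L}
For every symmetric $C\geq0$, the equation
\begin{equation}\label{eq:L}
\frac{2}{\gamma^2T}\big(\cosh(\gamma L)-I\big)+AL+LA=C
\end{equation}
has exactly one symmetric solution $L\geq0$. It depends continuously on $(A,C)$. Its kernel is invariant under $A$ and contained in $\ker C$.
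\end{lemma}

Given this solution, define
\begin{equation}\label{eq:def}
\begin{gathered}
\Lambda_0:=\frac{e^{\gamma L}-I}{\gamma T},\qquad \Lambda_t:=\Lambda_0(I+\gamma t\Lambda_0)^{-1},\\
\Sigma_t:=\int_t^T\big(\Lambda_s^2+A\Lambda_s+\Lambda_sA\big)ds .
\end{gathered}
\end{equation}
Diagonalizing $L$ shows that $\dot\Lambda=-\gamma\Lambda^2$, that $\gamma T\Lambda_T=I-e^{-\gamma L}$, and that
\begin{equation}\label{eq:integrals}
\int_0^T\Lambda_tdt=L,\qquad \int_0^T\Lambda_t^2dt=\frac{\Lambda_0-\Lambda_T}{\gamma}=\frac{2}{\gamma^2T}\big(\cosh(\gamma L)-I\big).
\end{equation}
Hence \eqref{eq:L} says that $\Sigma_0=C$. The range $\Vc$ of $L$ is invariant under $A$, $\Lambda_t$ and $\Sigma_t$. The matrix $\Lambda_t$ is positive definite on $\Vc$, and both $\Lambda_t$ and $\Sigma_t$ vanish on $\Vc^\perp$. If $C>0$, then $\Vc=\R^n$.

The matrix $\Sigma_t$ is the candidate conditional covariance of $M_t$. Since $A\Lambda_s+\Lambda_sA$ can be indefinite, $\Sigma_t$ need not be nonnegative. Our solvability condition is
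\begin{equation}\label{eq:star}\tag{$\star$}
\text{there is $c>0$ such that }\ \Sigma_t\geq c\,t(T-t)L\ \text{ for all }t\in[0,T].
\end{equation}
We call $(t_0,v)\in[0,T]\times\R^n$ a \emph{tangency} if
$$\Sigma_{t_0}v=0,\qquad v^\top\dot\Sigma_{t_0}v=0,\qquad \Lambda_{t_0}v\neq0 .$$

\begin{lemma}\label{lem:tangency}
Condition \eqref{eq:star} holds if and only if $\Sigma_t\geq0$ for all $t\in[0,T]$ and there is no tangency.
\end{lemma}

\begin{thm}[Existence of equilibrium]\label{thm:main}
Assume that $M_0=\Xi-A\beta$ has law $\Nc(m,C)$ and that \eqref{eq:star} holds. The pricing rule
\begin{equation}\label{eq:Pstar}
\fP^*_t(Y):=m+\int_0^t\Lambda_sdY_s
\end{equation}
is both linear and Markovian. There is a strategy $X^*=\int_0^\cdot\theta_tdt$, adapted to the filtration generated by $(M_0,Z)$, such that $\E\int_0^T|\theta_t|dt<\infty$ and
\begin{equation}\label{eq:Xstar}
\theta_t=\Lambda_t\Sigma_t^+(M_t-P_t),\qquad 0<t<T .
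\end{equation}
The pair $(X^*,\fP^*)$ is an inconspicuous equilibrium, with $\E[\theta_t|\Fc_t^Y]=0$ and $P_T=M_T$. Given $\Fc_t^Y$, the law of $M_t$ is $\Nc(P_t,\Sigma_t)$. The expected utility of the informed trader is $-e^{-\gamma J}$, where
$$J=\Sc(\beta)+\frac12(M_0-m)^\top(A+\Lambda_0)^{-1}(M_0-m)+\frac12\int_0^T\tr\big(\Lambda_t(A+\Lambda_t)^{-1}\Lambda_t\big)dt .$$
\end{thm}

\begin{rmk}
(i) Let $n=1$ and $\Ec=\varepsilon$. Then \eqref{eq:star} is automatic, and \eqref{eq:L} reads
$$\frac{\Lambda_T^2}{1-\gamma T\Lambda_T}-\frac{2\varepsilon}{T}\log(1-\gamma T\Lambda_T)=\frac CT .$$
For independent $\Xi$ and $\beta$ this is the equation of \cite[Lemma 3.1]{cen}, so we recover the price impact found there. The strategy \eqref{eq:Xstar} uses only the gap $M_t-P_t$, in place of the two-dimensional filter of \cite{cen}.

(ii) For $n=1$, the variance $\int_0^T(T-t)^2\Lambda_t^2dt$ of $\int_0^TP_tdt$ tends to infinity with $C$. Novikov's condition then fails at the equilibrium price. This is the reason for the wider class in Definition \ref{def:adm}.

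(iii) A singular $C$ describes a trader who is informed about a few factors only. If no eigenvector of $A$ lies in $\ker C$, then $L>0$ by Lemma \ref{lem:L}. Every portfolio then has a price impact, even if $C$ has rank one.
\end{rmk}

\subsection{Sharpness and range of validity}
The next theorem shows that both assumptions of Theorem \ref{thm:main} are needed in the classes of Definition \ref{def:classes}.

\begin{thm}[Necessity and uniqueness]\label{thm:converse}
Let $(\Xi,\beta)$ have any law. Suppose that $(X,\fP)$ is an inconspicuous equilibrium and that $\fP$ is Markovian or linear. Then $M_0$ has a Gaussian law $\Nc(m,C)$, condition \eqref{eq:star} holds, and $\fP=\fP^*$. Moreover, the law of $M_t$ given $\Fc^Y_t$ is $\Nc(P_t,\Sigma_t)$.
\end{thm}

\begin{thm}[Validity of the solvability condition]\label{thm:criterion}
Condition \eqref{eq:star} holds in each of the following cases:
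\begin{enumerate}
\item $\Ec$ and $C$ commute, and in particular $n=1$;
\item $C>8T\gamma^2\|\Ec\|^2I$;
\item $\tr(\Ec^{-1}C)<4$.
\end{enumerate}
For all $n\geq2$ and $\gamma,T>0$, it fails on a nonempty open set of pairs $(\Ec,C)$ of positive definite matrices.
\end{thm}

\begin{rmk}
(i) If $\Xi$ and $\beta$ are independent, Cram\'er's decomposition theorem shows that $M_0$ is Gaussian only if both are. This is the assumption of \cite{cen}, with zero variances allowed.

(ii) Case (2) covers a small residual risk and case (3) a large one. The trace in (3) does not depend on the units. If $\beta$ is deterministic, (3) reads $\tr(\Ec^{-1}\Cov(\Xi))<4$, and puts no restriction on the risk aversion, the horizon or the noise trading. We do not claim that the constants $8$ and $4$ are optimal.

(iii) Theorem \ref{thm:converse} asserts uniqueness of the pricing rule and of the belief about $M_t$. It does not assert uniqueness of the strategy.
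\end{rmk}

\section{Necessary conditions on Markovian equilibria}\label{s.markov}

We shall often use the following standard criterion.

\begin{lemma}\label{lem:mart}
Let $b$ be progressively measurable with $\|b\|_\infty\leq\eta+\xi$, where $\eta$ is finite and $\Fc_0$-measurable and $\E[e^{c\xi^2}]<\infty$ for some $c>0$. Then $\Zc(b)$ is a martingale.
\end{lemma}

\begin{proof}
The process $b\mathbf 1_{\{\eta\leq j\}}$ satisfies Novikov's condition on all sufficiently short intervals. By \cite[Corollary 3.5.14]{ks}, its exponential is a martingale. Hence $\E[\Zc_T(b)]\geq\P(\eta\leq j)$, and we let $j\to\infty$.
\end{proof}

In this section $\fP$ is a Markovian rule, and $\Gamma:=u(T,\cdot)$. The map $h(x):=\nabla\Gamma(x)+Ax$ is the gradient of a strongly convex function. It is therefore a homeomorphism of $\R^n$ with a Lipschitz inverse $\kappa$.

The function $w:=e^{\gamma u}$ solves the backward heat equation. In particular, $u$ is smooth for $0<t<T$. Since a positive local martingale is a supermartingale,
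\begin{equation}\label{eq:super}
\E[w(t,x+Z_{t-s})]\leq w(s,x),\qquad s\leq t .
\end{equation}
The Cameron--Martin formula, Jensen's inequality and the convexity of $u$ then give, for $t>0$,
\begin{equation}\label{eq:wgrowth}
w(0,0)\geq\E\big[w(t,x+Z_t)e^{-x\cdot Z_t/t-|x|^2/(2t)}\big]\geq w(t,x)e^{-|x|^2/(2t)} .
\end{equation}
Using convexity again, we get $|u(t,x)|\leq c(1+|x|^2)$ for $t\geq T/2$, and then
\begin{equation}\label{eq:growth}
|\nabla u(t,x)|\leq c(1+|x|),\qquad T/2\leq t\leq T .
\end{equation}

The first assertion below is the criterion of \cite[Proposition 4.1]{cen}, written for $n$ assets and tested against all semimartingale strategies.

\begin{proposition}\label{p:terminal}
Under a Markovian rule, every admissible strategy of finite variation with $P_T=M_T$ is optimal. Conversely, every optimal strategy satisfies $P_T=M_T$.
\end{proposition}

\begin{proof}
\emph{Step 1: A bound on the utility.}
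Let $X$ be admissible and $d\Q=\Zc_T(-\gamma P)d\P$. Then $\Q=\P$ on $\Fc_0$, the process $Z^\Q:=Z+\gamma\int_0^\cdot P_tdt$ is a $(\Q,\Fc)$-Brownian motion, and $X=\chi-Z^\Q$. Put $\rho:=\frac12\int_0^T\tr(\nabla^2u(t,\chi_t)d\langle X\rangle_t)\geq0$. By It\^o's formula and \eqref{eq:pde},
$$\Gamma(\chi_T)-u(0,0)=\int_0^TP\cdot dX+\tr\langle X,P\rangle_T+\int_0^TP\cdot dZ+\frac\gamma2\int_0^T|P|^2dt-\rho .$$
Set $\phi(x,z):=\Gamma(x)-\Sc(x-z+\beta)$. Its unique minimizer in $x$ is $\kappa(M_0+Az)$, and we denote the minimum by $\phi_*(z)$. Then
\begin{equation}\label{eq:bound}
e^{\gamma u(0,0)}\,\E[e^{-\gamma W}|\Fc_0]=\E^\Q\big[e^{\gamma\phi(\chi_T,Z_T^\Q)+\gamma\rho}\big|\Fc_0\big]\geq\E\big[e^{\gamma\phi_*(Z_T)}\big|\Fc_0\big].
\end{equation}
The right side does not depend on $X$. It is finite by \eqref{eq:super}, because $\phi_*(z)\leq\Gamma(z)-\Sc(\beta)$. Equality holds if and only if $\rho=0$ and $\chi_T=\kappa(M_0+AZ_T^\Q)$. The last identity is equivalent to $P_T=M_T$. This proves the first assertion, and the second follows once we show that the bound is attained.

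\emph{Step 2: The bound is attained.}
The function $f(z):=\kappa(M_0+Az)-z$ is Lipschitz. Take $X=0$ on $[0,T/2]$. On $[T/2,T)$, solve path by path the locally Lipschitz system
$$\dot X_t=\frac{f(Z_t^\Q)-X_t}{T-t},\qquad dZ_t^\Q=dZ_t+\gamma\nabla u(t,X_t+Z_t^\Q)dt .$$
The first equation gives
$$X_t=(T-t)\int_{T/2}^t\frac{f(Z_s^\Q)}{(T-s)^2}ds,\qquad\text{so that}\qquad |X_t|\leq\sup_{s\leq t}|f(Z_s^\Q)| .$$
By \eqref{eq:growth} and Gronwall's lemma, the solution is bounded on $[T/2,T)$ along each path. Hence $Z^\Q$ extends to a $\frac13$-H\"older path on $[0,T]$. The formula for $X$ then gives $X_t-f(Z_T^\Q)=O((T-t)^{1/3})$ and $\dot X_t=O((T-t)^{-2/3})$. Thus $X$ has finite variation. By uniqueness in \eqref{eq:chi}, the state it generates is $\chi=X+Z^\Q$, so $\chi_T=\kappa(M_0+AZ_T^\Q)$.

It remains to check admissibility. Let $\tau_j$ be the first time at which $|Z^\Q|\geq j$. Up to $\tau_j$, the price is bounded by an $\Fc_0$-measurable variable. Hence $\Zc_{T\wedge\tau_j}(-\gamma P)$ is the density of a probability $\Q_j$, under which $Z^\Q$ is a Brownian motion up to $\tau_j$. Therefore $\E[\Zc_T(-\gamma P)]\geq\Q_j(\tau_j>T)=\P(\|Z\|_\infty<j)$, which tends to $1$.
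\end{proof}

A quadratic function $u(t,x)=\frac12x^\top K_tx+q_t\cdot x+s_t$, with $K_t$ symmetric, solves \eqref{eq:pde} if and only if
\begin{equation}\label{eq:odes}
\dot K=-\gamma K^2,\qquad \dot q=-\gamma Kq,\qquad \dot s=-\tfrac12\tr K-\tfrac\gamma2|q|^2 .
\end{equation}
In that case, differentiating $P=K\chi+q$ shows that \eqref{eq:chi} defines the linear rule $P_t=q_0+\int_0^tK_sdY_s$. The next proposition shows that no other case occurs in an inconspicuous equilibrium.

\begin{proposition}\label{p:rigid}
Let $\fP$ be Markovian. Suppose that, for some strategy $X$, the process $Y$ is a Brownian motion in its own filtration and $P_T=M_T$. Then $u$ is quadratic in space, and $\fP$ is linear.
\end{proposition}

\begin{proof}
Fix $x\in\R^n$. Constants in this proof may depend on $x$. For $0<\tau<T/2$, put $t=T-\tau$ and
$$\P_\tau:=\P\big(\,\cdot\ \big|\ |\chi_t-x|<\tau\big).$$
The conditioning event has positive probability. Indeed, the path $s\mapsto sx/t$ solves \eqref{eq:chi} on $[0,t]$ for some continuous input, the solution depends continuously on the input, and Wiener measure has full support. The event belongs to $\Fc^Y_t\subset\Fc_t$. Hence, under $\P_\tau$, the increments of $Y$ after $t$ form a Brownian motion, and $Z_T-Z_t$ has law $\Nc(0,\tau I)$ and is independent of $\Fc_t$.

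Let $\zeta:=M_t+A\chi_t$ and $\Theta:=\zeta+A(Z_T-Z_t)$. Since $M+A\chi=M_0+AZ+\gamma A\int_0^\cdot P_sds$ and $M_T=\nabla\Gamma(\chi_T)$, we also have
\begin{equation}\label{eq:Theta}
\Theta=h(\chi_T)-\gamma A\int_t^TP_sds .
\end{equation}
We estimate the law of $\Theta$ from each of these two expressions.

\emph{Step 1: Convexity.}
For $r>0$, up to a factor that does not depend on $y$, the probability $\P_\tau(|\Theta-y|<r)$ equals
$$\int_{|z|<r}\E^{\P_\tau}\Big[\exp\Big(-\frac{|A^{-1}(y+z-\zeta)|^2}{2\tau}\Big)\Big]dz .$$
After multiplication by $\exp(|A^{-1}y|^2/(2\tau))$, this is a mixture of exponentials of affine functions of $y$. By H\"older's inequality,
\begin{equation}\label{eq:convex}
y\mapsto|A^{-1}y|^2+2\tau\log\P_\tau(|\Theta-y|<r)\quad\text{is convex.}
\end{equation}

\emph{Step 2: Small-time asymptotics.}
Let $\bar Y:=\sup_{s\in[t,T]}|Y_s-Y_t|$. By \eqref{eq:growth} and Gronwall's lemma, $|P_s|\leq c(1+\bar Y)$ on $[t,T]$, almost surely under $\P_\tau$. Since $\kappa$ is Lipschitz, \eqref{eq:chi} and \eqref{eq:Theta} give
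$$\big|\kappa(\Theta)-x-(Y_T-Y_t)\big|\leq c\tau(1+\bar Y).$$
Moreover, $\P_\tau(\bar Y>\tau^{-1/2})\leq4n\,e^{-1/(2n\tau^2)}$. Outside this event, $\kappa(\Theta)$ is within $c\sqrt\tau$ of a vector with law $\Nc(x,\tau I)$. It follows that, for every nonempty open set $O$,
$$\lim_{\tau\to0}2\tau\log\P_\tau(\kappa(\Theta)\in O)=-\inf_{z\in O}|z-x|^2 .$$
The upper bound is the Gaussian tail estimate. For the lower bound, integrate the Gaussian density over a small ball whose closure lies in $O$.

\emph{Step 3: Conclusion.}
Take for $O$ the image of the ball $\{y':|y'-y|<r\}$ under the homeomorphism $\kappa$. Let $\tau\to0$ and then $r\to0$ in \eqref{eq:convex}. We find that $y\mapsto|A^{-1}y|^2-|\kappa(y)-x|^2$ is convex. Equivalently,
$$y\mapsto|A^{-1}y|^2-|\kappa(y)|^2+2x\cdot\kappa(y)$$
is convex for every $x\in\R^n$. Replace $x$ by $\pm jx$, divide by $j$ and let $j\to\infty$. Both $x\cdot\kappa$ and $-x\cdot\kappa$ are convex. Thus $\kappa$ is affine, and $\Gamma$ is quadratic.

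By \eqref{eq:super}, $\bar w(t,x):=\E[e^{\gamma\Gamma(x+Z_{T-t})}]\leq w(t,x)<\infty$ on $[0,T]\times\R^n$. Gaussian integration shows that $\log\bar w$ is quadratic in $x$, with coefficients that are smooth on $[0,T]$. For $t_0>0$, both $w$ and $\bar w$ solve the backward heat equation on $[t_0,T]$ with the same terminal value. By \eqref{eq:wgrowth}, both are bounded there by $w(0,0)e^{|x|^2/(2t_0)}$. Solutions with such growth are unique \cite[Section 2.3.3]{evans}, so $w=\bar w$. The rule is then linear by \eqref{eq:odes}.
\end{proof}

\section{Necessary conditions on linear equilibria}\label{s.linear}

In this section $\fP_t(Y)=p+\int_0^tK_sdY_s$ is a linear rule. Integration by parts gives
\begin{equation}\label{eq:Pbound}
\|P\|_\infty\leq c(1+\|Y\|_\infty).
\end{equation}
By Lemma \ref{lem:mart}, bounded strategies are admissible. We first exclude profitable round trips, in the spirit of \cite{hs04}.

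\begin{lemma}\label{lem:roundtrip}
If an optimal strategy exists, then, for all $t$, the matrix $K_t$ is symmetric, $K_t\geq0$, and $\Delta_t:=\dot K_t+\gamma K_t^2\geq0$.
\end{lemma}

\begin{proof}
Every strategy has a strictly negative expected utility. It suffices to show that, if one of the claims fails, the supremum of the expected utility is $0$. For a bounded strategy with $X_T=0$, integration by parts gives
$$W=\Sc(\beta)+\int_0^TX^\top KdX+\int_0^TX^\top KdZ .$$
If $X$ is deterministic and smooth, the expected utility is $-e^{-\gamma(\Sc(\beta)+\Pi(X))}$, where
$$\Pi(X):=\int_0^T\Big(X^\top K\dot X-\frac\gamma2|K^\top X|^2\Big)dt .$$
Below, $\varphi\neq0$ is a smooth function with compact support in a subinterval of $(0,T)$ on which the claim under consideration fails.

Suppose that $a^\top K_tb>b^\top K_ta$ on such an interval, and take $X_t=\varphi(t)(a\cos jt+b\sin jt)$. By the Riemann--Lebesgue lemma,
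$$\Pi(X)=\frac j2\int_0^T\varphi^2(a^\top Kb-b^\top Ka)dt+o(j)\to\infty .$$
Hence $K$ is symmetric.

Suppose that $v^\top\Delta_tv<0$ on such an interval. Then $\Pi(j\varphi v)=-\frac{j^2}2\int_0^T\varphi^2v^\top\Delta v\,dt\to\infty$. Hence $\Delta\geq0$.

Finally, suppose that $k_t:=v^\top K_tv<0$ on such an interval. Take $X_t=x_tv$ with $x_t=\varphi(t)\sin(jZ_t^1)$. Then
$$\int_0^TX^\top KdX=-\frac12\int_0^T\dot k\,x^2dt+\frac{j^2}2\int_0^T|k|\varphi^2\cos^2(jZ^1)dt .$$
The last integral tends to $\frac12\int_0^T|k|\varphi^2dt$ in $L^2$, since $\E[\cos(2jZ_s^1)\cos(2jZ_t^1)]\to0$ for $s\neq t$. Thus $\int_0^TX^\top KdX$ is bounded below uniformly in $j$ and tends to $+\infty$ in probability. Also, $\E[\exp(-2\gamma\int_0^TX^\top KdZ)]$ is bounded in $j$. Both integrals are independent of $\Fc_0$. By the Cauchy--Schwarz inequality, the expected utility tends to $0$.
\end{proof}

When $K$ satisfies the conclusions of Lemma \ref{lem:roundtrip}, set $H_t:=(A+K_t)^{-1}$ and $D_t:=M_t-P_t$. Define
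\begin{align*}
J&:=\Sc(\beta)+\frac12D_0^\top H_0D_0+\frac12\int_0^T\tr(K_tH_tK_t)dt,\\
R&:=D_T^\top H_TD_T+\int_0^TD_t^\top H_t\Delta_tH_tD_tdt+\int_0^T\tr(K_td\langle X\rangle_t).
\end{align*}
The variable $J$ is $\Fc_0$-measurable and does not depend on the strategy. The three terms of $R$ are nonnegative.

\begin{lemma}\label{lem:R}
Let $X$ be optimal, and suppose that $Y$ is a Brownian motion in its own filtration. Then $R=0$, and the expected utility is $-e^{-\gamma J}$.
\end{lemma}

\begin{proof}
For any strategy, $dD=-(A+K)dX-KdZ$ and
$$W=\Sc(\beta)+\int_0^TD\cdot dX-\frac12\tr(A\langle X\rangle_T)-\int_0^T\tr\big(K\,d\langle X,X+Z\rangle\big).$$
Put $b:=KHD$. Since $\dot H=\gamma HK^2H-H\Delta H$, It\^o's formula gives
\begin{align*}
d\big(\tfrac12D^\top HD\big)={}&-D\cdot dX-b\cdot dZ+\tfrac12\big(\gamma|b|^2-D^\top H\Delta HD+\tr(KHK)\big)dt\\
&+\tfrac12\tr\big((A+K)d\langle X\rangle\big)+\tr\big(K\,d\langle X,Z\rangle\big).
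\end{align*}
Combining the two identities, we obtain
\begin{equation}\label{eq:identity}
e^{-\gamma W}=e^{-\gamma J}\,e^{\gamma R/2}\,\Zc_T(\gamma b).
\end{equation}

Consider the strategy $dX=jHD\,dt$. It gives $D_t=e^{-jt}D_0+\xi_t$, where $\xi_t=-\int_0^te^{-j(t-s)}K_sdZ_s$. For each $j$, integration by parts bounds $\|X\|_\infty$ by a multiple of $|D_0|+\|Z\|_\infty$, so the strategy is admissible. We have $\Zc_T(\gamma b)^2=\Zc_T(2\gamma b)\exp(\gamma^2\int_0^T|b|^2dt)$. The Cauchy--Schwarz inequality therefore gives, with $c$ independent of $j$,
$$\E\big[e^{\gamma R/2}\Zc_T(\gamma b)\big|\Fc_0\big]^2\leq\E\Big[\exp\Big(c|D_T|^2+c\int_0^T|D_t|^2dt\Big)\Big|\Fc_0\Big].$$
The process $\xi$ is centered, Gaussian and independent of $\Fc_0$, and $\sup_t\E|\xi_t|^2=O(1/j)$. By Jensen's inequality for the probability measure $(\delta_T+dt)/(1+T)$, the right side is at most
$$\exp\Big(2c|D_0|^2\Big(e^{-2jT}+\frac1{2j}\Big)\Big)\,\sup_{t\leq T}\E\big[e^{2c(1+T)|\xi_t|^2}\big],$$
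which tends to $1$ as $j\to\infty$.

Thus the optimal strategy satisfies $\E[e^{\gamma R/2}\Zc_T(\gamma b)|\Fc_0]\leq1$. For this strategy, $\|b\|_\infty\leq c(|D_0|+\|Y\|_\infty+\|Z\|_\infty)$, so $\Zc(\gamma b)$ is a martingale by Lemma \ref{lem:mart}. Since $R\geq0$, we get $R=0$, and \eqref{eq:identity} gives the utility.
\end{proof}

\begin{proposition}\label{p:belief}
Under the assumptions of Lemma \ref{lem:R}, the vector $D_t$ is independent of $\Fc_t^Y$ and has law $\Nc(0,S_t)$, where
$$S_t:=\int_t^T(K_s^2+AK_s+K_sA)ds .$$
In particular, $S_t\geq0$. Moreover, for all $t_0\in[0,T]$ and $v\in\R^n$,
\begin{equation}\label{eq:notangency}
S_{t_0}v=0\ \text{ and }\ v^\top\dot S_{t_0}v=0\quad\Longrightarrow\quad K_{t_0}v=0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: The belief.}
Since $dD=-(A+K)dY+AdZ$ and $D_T=0$,
$$D_t+A(Z_T-Z_t)=\int_t^T(A+K_s)dY_s .$$
The right side is Gaussian and independent of $\Fc_t^Y$, while $Z_T-Z_t$ is independent of $\Fc_t$. Taking conditional characteristic functions, we get, for $y\in\R^n$,
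$$\E[e^{iy\cdot D_t}|\Fc_t^Y]\,e^{-\frac12(T-t)|Ay|^2}=e^{-\frac12\int_t^T|(A+K_s)y|^2ds}.$$
Hence $\E[e^{iy\cdot D_t}|\Fc_t^Y]=e^{-\frac12y^\top S_ty}$. The left side is bounded by $1$, so $S_t\geq0$, and the first claim follows.

\emph{Step 2: Proof of \eqref{eq:notangency}.}
Since $R=0$ and $K^2\leq cK$, the process $\int KdX$ has finite variation. Hence $\langle Z,P\rangle=\int Kdt=\langle Y,P\rangle$, and so $\langle X,P\rangle=0$. The semimartingale $x:=v\cdot D=v\cdot(M_0-AX-P)$ therefore satisfies $d\langle x\rangle_t\geq|K_tv|^2dt$.

Suppose that \eqref{eq:notangency} fails at $(t_0,v)$. Let $I_\ell\subset[0,T]$ be an interval of small length $\ell$ having $t_0$ as an endpoint. On $I_\ell$ we have $d\langle x\rangle_t\geq\frac12|K_{t_0}v|^2dt$. Since $S$ is $C^2$, we also have $\E[x_t^2]=v^\top S_tv\leq c\ell^2$ there.

Let $g(x):=(x^2+\ell^2)^{1/2}$. By It\^o's formula, $\frac12\int_{I_\ell}g''(x_t)d\langle x\rangle_t$ is the increment of $g(x)$ over $I_\ell$ minus $\int_{I_\ell}g'(x_t)dx_t$. Both terms tend to $0$ in probability as $\ell\to0$, because $|g'|\leq1$ and $x$ is a continuous semimartingale on $[0,T]$. On the other hand, Jensen's inequality gives
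$$\int_{I_\ell}g''(x_t)dt=\frac1\ell\int_{I_\ell}\Big(1+\frac{x_t^2}{\ell^2}\Big)^{-3/2}dt\geq\Big(1+\frac1{\ell^3}\int_{I_\ell}x_t^2dt\Big)^{-3/2}.$$
By Markov's inequality, the right side is at least $(1+2c)^{-3/2}$ with probability at least $\frac12$. This is a contradiction.
\end{proof}

\section{Proofs}\label{s.proofs}

\subsection{Proof of Lemma \ref{lem:L}}\label{p.L}
The function $\psi(x):=\frac{2}{\gamma^3T}(\sinh(\gamma x)-\gamma x)$ is strictly convex and superlinear on $[0,\infty)$. The trace of a strictly convex function of a symmetric matrix is strictly convex \cite[Theorem 2.10]{carlen}. Also, $L\mapsto\tr(AL^2)$ is a nonnegative quadratic form. Hence
$$\Psi(L):=\tr\psi(L)+\tr(AL^2)-\tr(CL)$$
has a unique minimizer on the cone $\{L\geq0\}$. Its gradient is $\psi'(L)+AL+LA-C$, so \eqref{eq:L} reads $\nabla\Psi(L)=0$. Any nonnegative solution is thus the minimizer, which proves uniqueness.

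Let $L$ be the minimizer and $N:=\nabla\Psi(L)$. Optimality on the cone gives $N\geq0$ and $\tr(NL)=0$, hence $NL=0$. For $v\in\ker L$,
$$0\leq v^\top Nv=-v^\top Cv\leq0,$$
so $Nv=0$ and $Cv=0$. Thus $N$ vanishes on the range and on the kernel of $L$, and $L$ solves \eqref{eq:L}. Applying \eqref{eq:L} to $v\in\ker L$ gives $LAv=0$, so $\ker L$ is invariant under $A$.

Taking traces in \eqref{eq:L} gives $\tr\psi'(L)\leq\tr C$. Hence $L$ stays bounded along a convergent sequence of data, and continuity follows from uniqueness. \qed

\subsection{Proof of Lemma \ref{lem:tangency}}\label{p.tangency}
At a tangency, $v^\top\Sigma_tv=O((t-t_0)^2)$ and $v^\top Lv>0$. This is incompatible with \eqref{eq:star}, which proves one implication.

Conversely, suppose that $\Sigma\geq0$ and that \eqref{eq:star} fails. Then there are $t_j\in(0,T)$ and unit vectors $v_j\in\Vc$ with $v_j^\top\Sigma_{t_j}v_j<t_j(T-t_j)/j$. Along a subsequence, $(t_j,v_j)\to(t_0,v)$, with $\Sigma_{t_0}v=0$ and $\Lambda_{t_0}v\neq0$. If $0<t_0<T$, then $v^\top\dot\Sigma_{t_0}v=0$, because $t\mapsto v^\top\Sigma_tv$ has a minimum at $t_0$. If $t_0=0$, the inequality
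$$v_j^\top\Sigma_{t_j}v_j\geq t_j\,v_j^\top\dot\Sigma_0v_j-ct_j^2$$
gives $v^\top\dot\Sigma_0v\leq0$, and $\Sigma\geq0$ gives the reverse inequality. The case $t_0=T$ is symmetric. In each case $(t_0,v)$ is a tangency. \qed

\subsection{Proof of Theorem \ref{thm:main}}
The vector $D_0:=M_0-m$ lies almost surely in the range of $C$, which is contained in $\Vc$. In the directions of $\Vc^\perp$ the price is constant and \eqref{eq:Xstar} prescribes no trade. The order flow in these directions is a Brownian motion, independent of $M_0$ and of the component of $Z$ in $\Vc$. In Steps 1 and 2 we may therefore restrict all matrices and processes to $\Vc$. Then $\Lambda_t$ is invertible on $[0,T]$, and $\|\Sigma_t^{-1}\|\leq c/(t(T-t))$ by \eqref{eq:star}.

\medskip
\textbf{Step 1: Construction of the strategy.}
Let $F_t:=(A+\Lambda_t)\Lambda_t\Sigma_t^{-1}$. We look for a solution on $(0,T)$ of
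\begin{equation}\label{eq:D}
dD_t=-F_tD_tdt-\Lambda_tdZ_t
\end{equation}
that starts from $D_0$. The coefficient $F$ is singular at $T$, and it may be singular at $0$.

For $s,t\in(0,T)$, let $\Phi(t,s)$ be the flow of $\dot x=-Fx$, so that $\partial_s\Phi(t,s)=\Phi(t,s)F_s$. Since $F\Sigma=A\Lambda+\Lambda^2$, the definition of $\Sigma$ gives
\begin{align}
\partial_s\big(\Phi(t,s)\Sigma_s\Phi(t,s)^\top\big)&=\Phi(t,s)\Lambda_s^2\Phi(t,s)^\top,\label{eq:flow1}\\
\partial_s\big(\Phi(t,s)\Sigma_s\big)&=-\Phi(t,s)\Lambda_sA .\label{eq:flow2}
\end{align}
By \eqref{eq:flow1}, $\int_0^t\Phi(t,s)\Lambda_s^2\Phi(t,s)^\top ds\leq\Sigma_t$. Hence $\int_0^t\|\Phi(t,s)\|^2ds\leq c$, uniformly in $t$. By \eqref{eq:flow2}, the limit
$$U_t:=\lim_{s\downarrow0}\Phi(t,s)\Sigma_s=\Sigma_t+\int_0^t\Phi(t,s)\Lambda_sA\,ds$$
exists, and $U_t\to C$ as $t\downarrow0$ by the Cauchy--Schwarz inequality.

Fix $t$. By square integrability, there is a sequence $s_j\downarrow0$ such that $\Phi_j:=\Phi(t,s_j)$ satisfies $s_j\|\Phi_j\|^2\to0$. Since $\|\Sigma_s-C\|\leq cs$, we have $\Phi_jC\to U_t$ and
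$$\Phi_j\Sigma_{s_j}\Phi_j^\top=(\Phi_jC)C^+(\Phi_jC)^\top+o(1)\to U_tC^+U_t^\top .$$
Integrating \eqref{eq:flow1} now gives
\begin{equation}\label{eq:split}
\Sigma_t=U_tC^+U_t^\top+\int_0^t\Phi(t,s)\Lambda_s^2\Phi(t,s)^\top ds .
\end{equation}

Define
$$D_t:=U_tC^+D_0-\int_0^t\Phi(t,s)\Lambda_sdZ_s,\qquad 0<t<T .$$
This centered Gaussian process solves \eqref{eq:D}, because $U_t=\Phi(t,r)U_r$. By \eqref{eq:split}, $\Cov(D_t)=\Sigma_t$. As $t\downarrow0$, the first term tends to $CC^+D_0=D_0$, and the covariance $\Sigma_t-U_tC^+U_t^\top$ of the second tends to $0$. So $D_t\to D_0$ in $L^2$. As $t\uparrow T$, we have $D_t\to0$ in $L^2$.

Set $\theta_t:=\Lambda_t\Sigma_t^{-1}D_t$. Then $\E|\theta_t|^2=\tr(\Lambda_t\Sigma_t^{-1}\Lambda_t)\leq c/(t(T-t))$, so $\E\int_0^T|\theta_t|dt<\infty$. Let $X^*:=\int_0^\cdot\theta_tdt$. The resulting process $M-P$ is continuous on $[0,T]$, starts from $D_0$, and has the same differential as $D$ on $(0,T)$. Hence $M-P=D$. This proves \eqref{eq:Xstar} and $P_T=M_T$.

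\medskip
\textbf{Step 2: Filtering and rationality.}
Fix $r\in(0,T)$ and let $Q_t:=\E[D_t(Y_t-Y_r)^\top]$ for $r\leq t<T$. By the product rule,
$$\dot Q_t=-F_tQ_t+\E[D_t\theta_t^\top]-\Lambda_t=-F_tQ_t,\qquad Q_r=0 .$$
Thus $Q=0$. For $r\leq s\leq t$, it follows that $\E[D_t(Y_s-Y_r)^\top]=\Phi(t,s)Q_s=0$. Letting $r\downarrow0$ shows that $D_t$ is uncorrelated with $(Y_s)_{s\leq t}$. Since $(D,Y)$ is jointly Gaussian, $D_t$ is independent of $\Fc_t^Y$.

Hence $M_t$ has conditional law $\Nc(P_t,\Sigma_t)$, and $\E[\theta_t|\Fc_t^Y]=0$. By L\'evy's theorem, $Y$ is an $\Fc^Y$-Brownian motion. The price \eqref{eq:Pstar} is then an $\Fc^Y$-martingale with terminal value $M_T$, which is the rationality condition.

\medskip
\textbf{Step 3: Optimality.}
Take $K=\Lambda$ in \eqref{eq:odes}, and solve for $q$ and $s$ with $q_0=m$. The resulting quadratic function is convex, so $\fP^*$ is Markovian. Since $Y$ is a Brownian motion, $X^*$ is admissible by \eqref{eq:Pbound} and Lemma \ref{lem:mart}. It has finite variation and $P_T=M_T$, so it is optimal by Proposition \ref{p:terminal}. Lemma \ref{lem:R} gives the expected utility. \qed

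\subsection{Proof of Theorem \ref{thm:converse}}
If $\fP$ is Markovian, then it is linear by Propositions \ref{p:terminal} and \ref{p:rigid}. In both cases the results of Section \ref{s.linear} apply. Proposition \ref{p:belief} at $t=0$ shows that $M_0$ has law $\Nc(m,C)$, with $m=p$ and $C=S_0$.

We claim that $\Delta=0$. Since $R=0$, continuity gives $\Delta_tH_tD_t=0$ for all $t$, and hence $S_tH_t\Delta_t=0$. Fix $t\in(0,T)$ and $y\in\R^n$, and put $v:=H_t\Delta_ty$. The nonnegative function $s\mapsto v^\top S_sv$ vanishes at $t$, so its derivative vanishes there. By \eqref{eq:notangency}, $K_tv=0$. The same argument applied to $s\mapsto v^\top K_sv$ gives $v^\top\dot K_tv=0$. Thus $v^\top\Delta_tv=0$, and $\Delta_tv=0$ because $\Delta_t\geq0$. Consequently
$$(\Delta_ty)^\top H_t(\Delta_ty)=y^\top\Delta_tv=0 .$$
Since $H_t>0$, we get $\Delta_ty=0$, which proves the claim.

It follows that $K_t=K_0(I+\gamma tK_0)^{-1}$. By the computation \eqref{eq:integrals}, the equality $S_0=C$ says that the nonnegative matrix $\gamma^{-1}\log(I+\gamma TK_0)$ solves \eqref{eq:L}. By Lemma \ref{lem:L}, it equals $L$. Hence $K=\Lambda$, $S=\Sigma$ and $\fP=\fP^*$. Proposition \ref{p:belief} now gives the conditional law of $M_t$, the inequality $\Sigma\geq0$, and the absence of tangencies. Lemma \ref{lem:tangency} yields \eqref{eq:star}. \qed

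\subsection{Proof of Theorem \ref{thm:criterion}}
(1) In a common orthonormal eigenbasis of $A$ and $C$, equation \eqref{eq:L} has a nonnegative diagonal solution, which is $L$ by uniqueness. Then $A\Lambda_s+\Lambda_sA\geq0$, and $\Sigma_t\geq(T-t)\Lambda_T^2\geq c(T-t)L$.

\medskip
(2) Let $v$ be a unit eigenvector of $\Lambda_0$, with eigenvalue $\lambda$. Then
$$8T\|A\|^2<v^\top\Sigma_0v\leq T(\lambda^2+2\|A\|\lambda),$$
so $\lambda>2\|A\|$. Hence $2\|A\|\,\|\Lambda_0^{-1}\|<1$. Since $\Lambda_t^{-1}=\Lambda_0^{-1}+\gamma tI$,
$$-\dot\Sigma_t=\Lambda_t\big(I+\Lambda_0^{-1}A+A\Lambda_0^{-1}+2\gamma tA\big)\Lambda_t>0$$
on $[0,T]$. This implies \eqref{eq:star}.

\medskip
(3) \emph{Step 1: If $\tr(\Ec^{-1}C)<4$ and $\Sigma\geq0$ on $[0,T]$, then \eqref{eq:star} holds.}
We have
$$\frac{d}{dt}\tr(\Ec^{-1}\Sigma_t)=-\tr(\Ec^{-1}\Lambda_t^2)-2\gamma\tr\Lambda_t\leq0 .$$
The nonnegative matrix $\Ec^{-1/2}\Sigma_t\Ec^{-1/2}$ therefore has trace less than $4$, so $\Sigma_t<4\Ec$. Next, differentiating \eqref{eq:def} twice gives
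$$\ddot\Sigma=\gamma(2\Lambda^3+A\Lambda^2+\Lambda^2A)=-\gamma(\Lambda\dot\Sigma+\dot\Sigma\Lambda)-2\gamma^2\Lambda\Ec\Lambda .$$
Suppose that $(t_0,v)$ is a tangency. Put $z:=\Lambda_{t_0}v\neq0$ and
$$v_t:=v+\frac\gamma2(t-t_0)z,\qquad f(t):=v_t^\top\Sigma_tv_t .$$
Then $f(t_0)=\dot f(t_0)=0$, and
$$\ddot f(t_0)=v^\top\ddot\Sigma_{t_0}v+2\gamma z^\top\dot\Sigma_{t_0}v+\frac{\gamma^2}2z^\top\Sigma_{t_0}z=\frac{\gamma^2}2z^\top(\Sigma_{t_0}-4\Ec)z<0 .$$
This contradicts $f\geq0$, whether or not $t_0$ is an endpoint. Lemma \ref{lem:tangency} gives \eqref{eq:star}.

\emph{Step 2: A continuity argument.}
Let $\mathcal U$ be the set of pairs $(\Ec,C)$ of positive definite matrices with $\tr(\Ec^{-1}C)<4$. It is connected, because $(\Ec,C)\mapsto(\Ec,\Ec^{-1/2}C\Ec^{-1/2})$ maps it homeomorphically onto a convex set. Let $\mathcal U_0\subset\mathcal U$ be the subset on which \eqref{eq:star} holds. It is nonempty by (1).

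By Step 1, $\mathcal U_0$ is defined in $\mathcal U$ by the condition $\Sigma\geq0$. It is therefore relatively closed, by the continuity in Lemma \ref{lem:L}. Since $C>0$ and $L>0$ on $\mathcal U$, condition \eqref{eq:star} also means that $\Sigma_t/(T-t)$, extended by $-\dot\Sigma_T$ at $T$, is positive definite on $[0,T]$. So $\mathcal U_0$ is open, and $\mathcal U_0=\mathcal U$.

If $C$ is singular, approximating it by $C+\delta I$ gives $\Sigma\geq0$, and Step 1 applies.

\medskip
It remains to exhibit parameters for which \eqref{eq:star} fails. For $n=2$, take
$$\gamma TA=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \gamma L=\begin{pmatrix}6&0\\0&0.04\end{pmatrix},$$
and define $C$ by \eqref{eq:L}. Then
$$\gamma^2TC=\begin{pmatrix}2\cosh6+22&6.04\\6.04&2\cosh(0.04)-2+0.16\end{pmatrix}.$$
The diagonal entries exceed $400$ and $0.16$, and $400\times0.16>6.04^2$, so $C>0$. Put $\lambda_1=1-e^{-6}\in(0.99,1)$ and $\lambda_2=1-e^{-0.04}\in(0,0.04)$. Then
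$$-\gamma^2T^2\,\dot\Sigma_T=\begin{pmatrix}\lambda_1^2+4\lambda_1&\lambda_1+\lambda_2\\\lambda_1+\lambda_2&\lambda_2^2+4\lambda_2\end{pmatrix},$$
whose determinant is less than $5\times0.1616-0.98<0$. So $-\dot\Sigma_T$ has a negative eigenvalue. As $\Sigma_T=0$, so does $\Sigma_t$ for $t<T$ close to $T$, and \eqref{eq:star} fails. For $n>2$, add positive diagonal blocks to $A$ and $L$. By Lemma \ref{lem:L}, the negative eigenvalue of $-\dot\Sigma_T$ persists under small changes of $(\Ec,C)$. \qed

\begin{thebibliography}{BCDF+18}

\bibitem[Bac92]{back}
Kerry Back.
\newblock Insider trading in continuous time.
\newblock {\em The Review of Financial Studies}, 5(3):387--409, 1992.

\bibitem[Bar02]{baruch}
Shmuel Baruch.
\newblock Insider trading and risk aversion.
\newblock {\em Journal of Financial Markets}, 5(4):451--464, 2002.

\bibitem[BCDF+18]{bal}
Kerry Back, Pierre Collin-Dufresne, Vyacheslav Fos, Tao Li, and Alexander Ljungqvist.
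\newblock Activism, strategic trading, and liquidity.
\newblock {\em Econometrica}, 86(4):1431--1463, 2018.

\bibitem[BE23]{be23}
Shreya Bose and Ibrahim Ekren.
\newblock Kyle--Back models with risk aversion and non-Gaussian beliefs.
\newblock {\em The Annals of Applied Probability}, 33(6A):4238--4271, 2023.

\bibitem[BE24]{be24}
Shreya Bose and Ibrahim Ekren.
\newblock Multidimensional Kyle--Back model with a risk averse informed trader.
\newblock {\em SIAM Journal on Financial Mathematics}, 15(1):93--120, 2024.

\bibitem[BP98]{bp}
Kerry Back and Hal Pedersen.
\newblock Long-lived information and intraday patterns.
\newblock {\em Journal of Financial Markets}, 1(3--4):385--402, 1998.

\bibitem[Car10]{carlen}
Eric Carlen.
\newblock Trace inequalities and quantum entropy: an introductory course.
\newblock In {\em Entropy and the Quantum}, Contemporary Mathematics 529, pages 73--140. American Mathematical Society, 2010.

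\bibitem[C{\c C}D11]{ccd}
Luciano Campi, Umut {\c C}etin, and Albina Danilova.
\newblock Dynamic Markov bridges motivated by models of insider trading.
\newblock {\em Stochastic Processes and their Applications}, 121(3):534--567, 2011.

\bibitem[CEN25]{cen}
Reda Chhaibi, Ibrahim Ekren, and Eunjung Noh.
\newblock Solvability of the Gaussian Kyle model with imperfect information and risk aversion, 2025, arXiv:2501.16488.

\bibitem[CENV22]{cenv}
Reda Chhaibi, Ibrahim Ekren, Eunjung Noh, and Lu Vy.
\newblock A unified approach to informed trading via Monge--Kantorovich duality, 2022, arXiv:2210.17384.

\bibitem[Cho03]{cho}
Kyung-Ha Cho.
\newblock Continuous auctions and insider trading: uniqueness and risk aversion.
\newblock {\em Finance and Stochastics}, 7(1):47--71, 2003.

\bibitem[DLW26]{dlw}
Shuoqing Deng, Zhichao Luo, and Zhenhua Wang.
\newblock Kyle meets time-inconsistency: a dynamic mean--variance informed trading problem, 2026, arXiv:2609.38701.

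\bibitem[ENV26]{env}
Ibrahim Ekren, Evangelos A. Nikitopoulos, and Lu Vy.
\newblock Multidimensional stochastic liquidity in Kyle's model of informed trading, 2026, arXiv:2607.10934.

\bibitem[Eva10]{evans}
Lawrence C. Evans.
\newblock {\em Partial Differential Equations}.
\newblock American Mathematical Society, second edition, 2010.

\bibitem[Ham93]{ham}
Richard S. Hamilton.
\newblock A matrix Harnack estimate for the heat equation.
\newblock {\em Communications in Analysis and Geometry}, 1(1):113--126, 1993.

\bibitem[HS94]{hs94}
Craig W. Holden and Avanidhar Subrahmanyam.
\newblock Risk aversion, imperfect competition, and long-lived information.
\newblock {\em Economics Letters}, 44(1--2):181--190, 1994.

\bibitem[HS04]{hs04}
Gur Huberman and Werner Stanzl.
\newblock Price manipulation and quasi-arbitrage.
\newblock {\em Econometrica}, 72(4):1247--1275, 2004.

\bibitem[KS91]{ks}
Ioannis Karatzas and Steven Shreve.
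\newblock {\em Brownian Motion and Stochastic Calculus}.
\newblock Springer, second edition, 1991.

\bibitem[Kyl85]{kyle}
Albert S. Kyle.
\newblock Continuous auctions and insider trading.
\newblock {\em Econometrica}, 53(6):1315--1335, 1985.

\bibitem[Var67]{var}
S. R. S. Varadhan.
\newblock On the behavior of the fundamental solution of the heat equation with variable coefficients.
\newblock {\em Communications on Pure and Applied Mathematics}, 20(2):431--455, 1967.

\bibitem[VX26]{vx}
S. Viswanathan and Hao Xing.
\newblock Flexible information acquisition in the Kyle model, 2026, arXiv:2603.21842.

\end{thebibliography}

\end{document}
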